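# On monotonicity of chain-rule multiplicative updates for subtraction-free models and normalized NMF

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study multiplicative update (MU) rules obtained by splitting the gradient through the chain rule. The criterion, separable or not, is a linear combination of subtraction-free expressions and their logarithms. We give each parameter a degree equal to its update exponent, and prove that the rule is monotone whenever all sums and all positive linear terms have degree at most one. For β-divergences with $0\le\beta\le1$, and formulas with free coefficients in which no parameter occurs with both signs, this condition is also necessary. For sparse nonnegative matrix factorization (NMF) with an $\ell_m$-normalized dictionary, $1\le m\le2$ and $0\le\beta\le2$, we prove that the weighted dictionary update is monotone exactly for exponents up to $1/2$. The same holds without weights, except when $\beta=m=1$.

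## 1. Introduction

MU rules were popularized for NMF [2] and have since been used well beyond multilinear models. The recipe is always the same: write the gradient as a difference of two nonnegative parts, and multiply each parameter by a power of their ratio. The recipe does not guarantee *monotonicity*, i.e., that no update increases the criterion.

Ozerov, Duong and Chevallier [1] showed that monotonicity for NMF implies monotonicity for weighted nonnegative tensor factorization (WNTF). They assumed a separable divergence and an entrywise gradient decomposition, and proposed removing these two assumptions as future work. Rules in common use violate them. In sparse NMF the dictionary is normalized inside the criterion, which gives the rule of Eggert and Körner [8] and its β-divergence version [9]. In deep NMF the two parts of the gradient are back-propagated through layers of sums and quotients [12].

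Existing monotonicity results cover NMF with the β-divergence [3], linear and quadratic NMF with many divergences, some of them nonseparable [4], and tensor contractions with separable losses [5, 6]. The closest general result is that of Lange and Zhou [7]. They majorize signomials, and logarithms or concave functions of posynomials, and then solve one scalar equation per parameter. To our knowledge, none of these results covers quotients of sums nested inside further sums. For the normalized rule, Marmin, Goulart and Févotte [10] point out the lack of a guarantee and report numerical increases of the criterion in the $\ell_1$ case. Monotone algorithms for that problem have been obtained by reformulating it [10] or by using Lagrange multipliers [11].

Our contribution is theoretical and has three parts.

First, we give one monotonicity condition for criteria built from sums, products, quotients and real powers, nested to any depth (Theorem 1). It is checked by counting degrees, and it involves neither the dimensions, nor the weights, nor the data. For $0\le\beta\le1$ and sign-consistent formulas with free coefficients, it is also necessary (Theorem 2).

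Second, we extend the transfer principle of [1] to all these models (Theorem 3). The divergence is any separable one whose NMF rule is monotone and whose gradient ratio takes arbitrarily small and large values. The transferred rule is damped and has a smaller exponent.

Third, we settle monotonicity of the weighted normalized rule for $0\le\beta\le2$ and $1\le m\le2$ (Theorem 4). The published exponent $1$ fails, and $1/2$ is the exact limit. One case shows that the equivalence between weighted and unweighted monotonicity in [1] does not extend to general decompositions.

Section 2 introduces the models and the rules, section 3 contains the results, and section 4 concludes.

## 2. Weighted NMF, subtraction-free models and normalized NMF

Throughout, the data, the updated parameters and the model entries are positive. Weights and fixed factors are nonnegative. A rule is *monotone* for a class of problems if one update never increases the criterion, whatever the problem in the class and the current parameters.

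### 2.1. Weighted NMF

With $\hat{\mathbf V}=\mathbf W\mathbf H$, the weighted NMF criterion is

$$C=\sum_{f,n}b_{fn}\,d(v_{fn}|\hat v_{fn}).\tag{1}$$

An MU rule with exponent $\eta>0$ has the form

$$z\leftarrow z\,\big([\nabla_zC]_-/[\nabla_zC]_+\big)^{\eta}.\tag{2}$$

Write the derivative of $d(x|y)$ in $y$ as $d'_+-d'_-$, with $d'_\pm$ positive and continuous. The entrywise decomposition is

$$[\nabla_zC]_\pm=\sum_{f,n}b_{fn}\,d'_\pm(v_{fn}|\hat v_{fn})\,\frac{\partial\hat v_{fn}}{\partial z}.\tag{3}$$

We use the following result [1, Proposition 2]. *For given $d$, $d'_\pm$ and $\eta$, if rule (2)–(3), applied to one factor, is monotone for unweighted NMF of all sizes, then it is monotone for weighted NMF.*

For the β-divergence, $d'_+=y^{\beta-1}$ and $d'_-=xy^{\beta-2}$. We have

$$d_\beta(x|ys)-d_\beta(x|y)=y^\beta A(s)-xy^{\beta-1}B(s),\qquad A(s)=\frac{s^\beta-1}{\beta},\quad B(s)=\frac{s^{\beta-1}-1}{\beta-1},\tag{4}$$

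where a quotient with zero exponent means $\log s$. The values $\beta=0,1,2$ give the Itakura–Saito divergence, the Kullback–Leibler (KL) divergence and the Euclidean cost.

### 2.2. Subtraction-free models

A *circuit* is a finite sequence of positive functions of the parameters $z_i$, called *nodes*. Each node is one of the following:

- a parameter or a positive constant;
- a *sum* $u=\sum_ja_ju_j$ of earlier nodes, with $a_j>0$;
- a *monomial* $u=\prod_ju_j^{e_j}$ in earlier nodes, with real $e_j\ne0$.

Factors that are held fixed count as constants.

We split $\partial\log u/\partial\log z_i$ as $\pi_i^+(u)-\pi_i^-(u)$. For parameters and constants, $\pi_i^+(z_i)=1$ and all other values are zero. For sums and monomials, respectively,

$$\pi_i^\pm(u)=\sum_j\frac{a_ju_j}{u}\,\pi_i^\pm(u_j),\qquad \pi_i^\pm(u)=\sum_j|e_j|\,\pi_i^{\pm\operatorname{sgn}e_j}(u_j).\tag{5}$$

Thus a negative exponent exchanges the two parts.

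Let $C$ be a function of some nodes $u_j$, with $u_j\,\partial C/\partial u_j=P_j-Q_j$ and $P_j,Q_j\ge0$. Then $z_i\nabla_{z_i}C=p_i-q_i$, where

$$p_i=\sum_j\big(P_j\pi_i^+(u_j)+Q_j\pi_i^-(u_j)\big),\qquad q_i=\sum_j\big(Q_j\pi_i^+(u_j)+P_j\pi_i^-(u_j)\big).\tag{6}$$

This recursive splitting is the multiplicative back-propagation idea of [12]. The *chain-rule MU* updates all parameters simultaneously, with exponents $\eta_i>0$:

$$z_i\leftarrow z_i\,(q_i/p_i)^{\eta_i}.\tag{7}$$

We assume that $p_i$ and $q_i$ are both positive or both zero. In the latter case $z_i$ is left unchanged and omitted from sums over $i$.

Our main class of criteria is

$$C=\text{const}+\sum_{j\in J_1}c_ju_j+\sum_{j\in J_2}c_j\log u_j,\qquad c_j\in\mathbb R.\tag{8}$$

Each term is assigned to $P_j$ if $c_j>0$, and to $Q_j$ otherwise. The terms with $j\in J_1$ and $c_j>0$ are the *positive linear terms*.

For a separable criterion $\sum_jb_jd(v_j|u_j)$ we take $P_j=b_ju_jd'_+$ and $Q_j=b_ju_jd'_-$. For $d_\beta$ this criterion also has the form (8), and both conventions give the same $p_i,q_i$. Its positive linear terms are multiples of $u_j^\beta$ if $\beta>0$, and of $u_j^{\beta-1}$ if $\beta<1$.

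Finally, the *degree* of a node is defined recursively. Constants have degree $0$, and

$$\deg z_i=\eta_i,\qquad \deg\sum_ja_ju_j=\max_j\deg u_j,\qquad \deg\prod_ju_j^{e_j}=\sum_j|e_j|\deg u_j.$$

### 2.3. Normalized NMF

Here each column of $\mathbf W$ is divided by its $\ell_m$ norm inside criterion (1), and $d=d_\beta$. We consider the update of $\mathbf W$, so a sparsity penalty on $\mathbf H$ plays no role. Let $\mathbf W$ be normalized, and put

$$p_{fk}=w_{fk}\sum_nb_{fn}\hat v_{fn}^{\beta-1}h_{kn},\qquad q_{fk}=w_{fk}\sum_nb_{fn}v_{fn}\hat v_{fn}^{\beta-2}h_{kn},\qquad \nu_{fk}=w_{fk}^m.\tag{9}$$

With $\bar p_k=\sum_fp_{fk}$ and $\bar q_k=\sum_fq_{fk}$, rule (7) becomes

$$w_{fk}\leftarrow w_{fk}\,t_{fk},\qquad t_{fk}=\left(\frac{q_{fk}+\nu_{fk}\bar p_k}{p_{fk}+\nu_{fk}\bar q_k}\right)^{\eta},\tag{10}$$

followed by renormalization. With unit weights and $\eta=1$, this is the rule of [8, 9] for $m=2$, and its variant in [10] for $m=1$. It is not of the form (3).

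## 3. New results on monotonicity of chain-rule MU

### 3.1. The degree condition

The monomial step in the next lemma is the arithmetic–geometric mean bound used in [7]. We bound positive and negative powers of every node together, which lets the induction pass through nested quotients.

Fix numbers $x_i>0$ and put $z_i'=z_ix_i^{\eta_i}$. For a node $u$, let $s(u)=u(z')/u(z)$ and

$$E^\pm(u)=\sum_i\eta_i\big[\pi_i^+(u)(x_i^{\pm1}-1)+\pi_i^-(u)(x_i^{\mp1}-1)\big],$$

where the $\pi_i^\pm$ are evaluated at $z$.

**Lemma 1.** *Assume that every sum has degree at most one. For every node $u$ and every $\lambda>0$ with $\lambda\deg u\le1$,*

$$\frac{s(u)^{\pm\lambda}-1}{\lambda}\le E^\pm(u).\tag{11}$$

*Proof:* We use induction along the circuit. A node of degree zero is constant, and both sides vanish. Otherwise, let $\delta=\deg u$. The left side of (11) is nondecreasing in $\lambda$, so it suffices to take $\lambda=1/\delta$. For a parameter, (11) is then an equality.

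Let $u$ be a monomial. Discard its constant inputs, and put $\delta_j=\deg u_j$. The numbers $\omega_j=|e_j|\delta_j/\delta$ sum to one. By the arithmetic–geometric mean inequality, the induction hypothesis and (5),

$$s(u)^{\pm1/\delta}=\prod_j\Big(s(u_j)^{\pm\operatorname{sgn}(e_j)/\delta_j}\Big)^{\omega_j}\le\sum_j\omega_j\Big(1+\frac{E^{\pm\operatorname{sgn}e_j}(u_j)}{\delta_j}\Big)=1+\frac{E^\pm(u)}{\delta}.$$

Let $u$ be a sum, and put $\omega_j=a_ju_j/u$. Then $s(u)=\sum_j\omega_js(u_j)$ and $E^\pm(u)=\sum_j\omega_jE^\pm(u_j)$. Since $\lambda=1/\delta\ge1$, both maps $s\mapsto s^{\pm\lambda}$ are convex. Every input satisfies $\lambda\deg u_j\le1$, so Jensen's inequality and the induction hypothesis give (11). □

**Theorem 1** (degree at most one ⇒ monotonicity)**.** *Let $C$ have the form (8). Assume that every sum, and every node in a positive linear term, has degree at most one. For $0<\theta\le1$, the simultaneous update $z_i'=z_i(q_i/p_i)^{\theta\eta_i}$ satisfies*

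$$C(z')-C(z)\le-\sum_i\eta_i\,(p_i^\theta-q_i^\theta)(p_i^{1-\theta}-q_i^{1-\theta})\le0.\tag{12}$$

*In particular, rule (7) is monotone.*

*Proof:* Letting $\lambda\to0$ in (11) gives $\pm\log s(u)\le E^\pm(u)$ for every node. Hence also $1-s(u)\le-\log s(u)\le E^-(u)$. For a node in a positive linear term we may take $\lambda=1$, which gives $s(u)-1\le E^+(u)$. These bounds cover all terms of (8), and by (6),

$$C(z')-C(z)\le\sum_j\big(P_jE^+(u_j)+Q_jE^-(u_j)\big)=\sum_i\eta_i\big[p_i(x_i-1)+q_i(x_i^{-1}-1)\big].\tag{13}$$

Substituting $x_i=(q_i/p_i)^\theta$ gives (12). □

In the terminology of [3], $\theta=1$ is the equalization step for bound (13), and $\theta=1/2$ is its minimization step. With $\theta=1/2$ and $C$ bounded below, one of the first $n$ iterates satisfies

$$\sum_i\eta_i(\sqrt{p_i}-\sqrt{q_i})^2\le\big(C(z^{0})-\inf C\big)/n.$$

Let us give some examples, with arbitrary weights and $\Delta_\beta=\max(1,\beta,1-\beta)$.

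- All factors of a WNTF model with $d_\beta$ may be updated at once, provided their exponents sum to at most $1/\Delta_\beta$.
- A Wiener-type model multiplies a fixed mixture entrywise by $\mathbf W_1\mathbf H_1/(\mathbf W_1\mathbf H_1+\mathbf W_2\mathbf H_2)$. With $d_\beta$, both dictionaries may be updated with exponent $1/(2\Delta_\beta)$.
- For the nonseparable criterion $\sum_nb_n\big(1-\langle\mathbf v_n,\hat{\mathbf v}_n\rangle/(\|\mathbf v_n\|_2\|\hat{\mathbf v}_n\|_2)\big)$, either NMF factor may be updated with exponent $1/2$.
- A fixed number of unfolded β-NMF iterations is a circuit. Training it by (7) under a β-divergence is therefore monotone for an exponent independent of the dimensions and the data.

We now turn to necessity. A *template* is a formal sum $a_0+\sum_ja_jM_j$, where each $M_j$ is a parameter or a monomial in smaller templates. Each occurrence of a smaller template has its own coefficients. Degrees are computed as if all coefficients were positive.

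The *sign* of an occurrence of a parameter is the sign of the product of the exponents above it. A template is *sign-consistent* if no parameter occurs with both signs.

An *instance* is a criterion $\sum_jb_jd_\beta(v_j|\hat v_j)$ in which each $\hat v_j$ is a copy of the template. The copies share the parameters. Each has its own nonnegative coefficients, not all zero in any sum.

**Theorem 2** (degree at most one ⇔ monotonicity)**.** *Let $0\le\beta\le1$, and fix a sign-consistent template and exponents $\eta_i$. Rule (7) is monotone for all instances if and only if every sum in the template has degree at most one.*

*Proof:* Sufficiency follows from Theorem 1, since $\max(\beta,1-\beta)\le1$.

Suppose that a sum $u$ has degree $\delta>1$, and set all parameters to $1$. We choose the coefficients of a first copy as follows, giving coefficient $1$ to each retained summand.

- Each sum above $u$ retains only the summand leading to $u$.
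- The sum $u$, and each sum below it, retains one summand of maximal degree.
- All other sums equal the constant $1$.

The output is then $u^c$ for some $c\ne0$, and $u$ is a monomial $\mu=\prod_iz_i^{c_i}$. By sign-consistency, $\sum_i|c_i|\eta_i=\delta$, and one of $\pi_i^\pm(\mu)$ vanishes for each $i$. The second copy is the same, except that $u=1-\varepsilon+\varepsilon\mu$.

By (4), a copy contributes $PA(u^c)-QB(u^c)$, up to a constant. Here $(P,Q)=(b_j,b_jv_j)$ is any positive pair. A strict increase persists under small perturbations, so we may also use $P=0$ or $Q=0$.

Of the two functions $A(u^c)/|c|$ and $-B(u^c)/|c|$, one has derivative $1$ at $u=1$ and the other has derivative $-1$. Call them $G_+$ and $G_-$, respectively. Since $B\le\log\le A$ for $0\le\beta\le1$, we have $G_-(u)\ge-\log u$. Consider

$$C=\varepsilon^{-1}G_+(1-\varepsilon+\varepsilon\mu)+x\,G_-(\mu).$$

At the node $\mu$, the positive and negative parts of the gradient are $1$ and $x$. Thus (7) multiplies $z_i$ by $x^{\eta_i\operatorname{sgn}c_i}$, and $\mu$ becomes $x^\delta$. As $\varepsilon\to0$, the change in $C$ tends to

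$$x^\delta-1+xG_-(x^\delta)\ge x^\delta-1-\delta x\log x.$$

This is positive for large $x$. □

### 3.2. Transfer from NMF for other divergences

We next assume nothing about the analytic form of $d$, and use weights to extract a scalar inequality from NMF monotonicity.

**Lemma 2.** *Assume that $d'_-/d'_+$ takes values on both sides of $1$, and that the unweighted NMF rule with exponent $\eta_0$ is monotone. Then the rule with exponent $\eta_0$ is monotone for every weighted one-parameter model $\hat v_j=a_j+c_jz$ with $a_j,c_j\ge0$.*

*Proof:* By [1, Proposition 2], the weighted NMF rule is monotone. Write $\hat v_j=a_j\tilde z+c_jz$ with $\tilde z=1$. If the two gradient parts for $\tilde z$ differ, add an entry depending on $\tilde z$ alone. Choose its ratio $d'_-/d'_+$ and its weight so that the two parts become equal. Then $\tilde z$ and the cost of the added entry do not change, while $z$ is updated as in the one-parameter model. □

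**Theorem 3** (NMF monotonicity ⇒ damped circuit monotonicity)**.** *Assume that $d'_-/d'_+$ has infimum $0$ and supremum $\infty$, and that the unweighted NMF rule with exponent $\eta_0$ is monotone. Let the $\hat v_j$ be nodes of degree at most $\eta_0/(2+\eta_0)$ in a circuit whose sums have degree at most one. Then $\sum_jb_jd(v_j|\hat v_j)$ is non-increasing under*

$$z_i\leftarrow z_i\left(\frac{p_i+2q_i}{2p_i+q_i}\right)^{\eta_i}.$$

*Proof:* Let $\kappa=1/\eta_0$. Fix $x,y,s>0$, and put

$$p=yd'_+(x|y),\qquad q=yd'_-(x|y),\qquad r=s^\kappa,\qquad D=d(x|ys)-d(x|y).$$

Take a second pair $(x',y')$, with corresponding values $p',q'$. Apply Lemma 2 at $z=1$ to

$$d(x|yz)+\frac b\varepsilon\,d\big(x'\,\big|\,y'(1-\varepsilon+\varepsilon z)\big),\qquad b=\frac{rp-q}{q'-rp'},$$

where $(x',y')$ is chosen so that $b\ge0$. The gradient ratio is $(q+bq')/(p+bp')=r$, so $z$ becomes $s$. Letting $\varepsilon\to0$ gives

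$$D\le(s-1)(rp-q)\,\frac{q'-p'}{q'-rp'}.$$

If $rp\ge q$, let $q'/p'\to\infty$. Otherwise, let $q'/p'\to0$. The last fraction tends to $1$ or $1/r$, respectively. Since $(s-1)(r-1)\ge0$, both cases imply

$$D\le p\,s^\kappa(s-1)-q\,s^{-\kappa}(s-1).\tag{14}$$

Put $a=2\kappa+1$. We claim that

$$a\,s^\kappa(s-1)\le2s^a+s^{-a}-3.\tag{15}$$

With $\ell=a\log s$, the left side is $2ae^{\ell/2}\sinh(\ell/(2a))$, and the right side is $e^\ell-1+2(\cosh\ell-1)$. If $\ell\ge0$, the left side is at most $2e^{\ell/2}\sinh(\ell/2)=e^\ell-1$. If $\ell<0$, it is at most $\ell e^{\ell/2}\le\ell+\ell^2/2$, while the right side is at least $\ell+\ell^2$. This proves (15).

We also have $-s^{-\kappa}(s-1)\le s^{-\kappa}(s^{-1}-1)$. Applying (15) to $s$ and to $1/s$ in (14) therefore gives

$$D\le(2p+q)\frac{s^a-1}{a}+(p+2q)\frac{s^{-a}-1}{a}.$$

Since $a\deg\hat v_j\le1$, Lemma 1 applies to each $\hat v_j$ with $\lambda=a$. Summing over $j$ yields bound (13), with $(p_i,q_i)$ replaced by $(2p_i+q_i,\;p_i+2q_i)$. The stated update makes this bound zero. □

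### 3.3. The exact exponent for normalized NMF

For $1<\beta\le2$, Theorem 1 guarantees monotonicity of (10) only up to $\eta=1/(2\beta)$. Reaching $1/2$ requires the following inequality.

**Lemma 3.** *Let $1<\beta\le2$, $1\le m\le2\le\kappa$ and $\rho,c>0$. Let $p_f,q_f,\nu_f\ge0$ have sums $1,\rho,1$, respectively. If the numbers $s_f>0$ satisfy*

$$\sum_f\nu_fs_f^m=1,\qquad q_f+\nu_f=c\,s_f^\kappa(p_f+\rho\nu_f),\tag{16}$$

*then $\sum_fp_fA(s_f)\le\sum_fq_fB(s_f)$.*

*Proof:* Let $\gamma=\beta-1$. Define $\sigma,\tau,g,\omega,\xi$ by

$$\sigma^\kappa=\sum p_fs_f^\kappa,\qquad \rho\tau^\gamma=\sum q_fs_f^\gamma,\qquad g=\omega^{\kappa-1}=\sum\nu_fs_f^\kappa,\qquad \xi=c\sigma^\kappa.$$

Since $\beta\le\kappa$, we have $\sum p_fA(s_f)\le A(\sigma)$. It is thus enough to prove $A(\sigma)\le\rho B(\tau)$.

As $1\le m\le\kappa$, the power mean inequalities give

$$\sum\nu_fs_f\le1,\qquad g\ge1,\qquad \sum\nu_fs_f^{-\kappa}\ge1,\qquad \sum\nu_fB(s_f)\le0.$$

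They also give $\sum q_fs_f^{-\kappa}\ge\rho\tau^{-\kappa}$ and $\sum p_fs_f^{\kappa+\gamma}\ge\sigma^{\kappa+\gamma}$. Hölder's inequality between the exponents $1$ and $\kappa+\gamma$ gives $\sum\nu_fs_f^{\kappa+\gamma}\ge g\omega^\gamma$.

Multiply the second identity in (16) by $1$, by $s_f^{-\kappa}$ and by $B(s_f)$, and sum over $f$. With the preceding bounds, we obtain in turn

$$1+\rho=c(\sigma^\kappa+\rho g),\tag{17}$$

$$c(1+\rho)\ge1+\rho\tau^{-\kappa},\tag{18}$$

$$\rho B(\tau)\ge\xi B(\sigma)+(1+\rho-\xi)B(\omega)\ge\xi B(\sigma).\tag{19}$$

The last step uses $1+\rho-\xi=c\rho g>0$ and $\omega\ge1$.

Put $S=\sigma^{\kappa/2}$. Since $A'(u)=uB'(u)$ and $\kappa\ge2$,

$$A(\sigma)\le\sigma B(\sigma)\le SB(\sigma)\qquad\text{for all }\sigma>0.\tag{20}$$

For $\sigma>1$, the monotonicity of $B'$ (non-increasing) and Chebyshev's integral inequality also give

$$A(\sigma)\le\tfrac12(1+\sigma)B(\sigma).\tag{21}$$

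*Case 1: $(\tau-\sigma)(\sigma-1)\ge0$.* By (17), (18) and the Cauchy–Schwarz inequality,

$$(1+\rho)^2\ge(S^2+\rho)(1+\rho\tau^{-\kappa})\ge(S+\rho\tau^{-\kappa/2})^2.$$

Hence $\rho(1-\tau^{-\kappa/2})\ge S-1$.

As a function of $1-u^{-\kappa/2}$, the quantity $B(u)$ is convex and increasing, and it vanishes at zero. So $\varphi(u)=B(u)/(1-u^{-\kappa/2})$, extended continuously to $u=1$, is positive and nondecreasing. Therefore

$$\rho B(\tau)\ge\varphi(\tau)(S-1)\ge\varphi(\sigma)(S-1)=SB(\sigma),$$

and (20) concludes.

*Case 2: $\sigma<1$ and $\tau>\sigma$.* Here $B(\sigma)<0$. If $\rho\le S$, then $\rho B(\tau)\ge\rho B(\sigma)\ge SB(\sigma)$. If $\rho>S$, then (17) gives

$$\xi\le\frac{(1+\rho)S^2}{S^2+\rho}\le S,$$

because $(1-S)(\rho-S)\ge0$. By (19), again $\rho B(\tau)\ge SB(\sigma)$, and (20) concludes.

*Case 3: $\sigma>1$ and $\tau<\sigma$.* If $\xi\ge(1+\sigma)/2$, use (19) and (21). So assume $\xi<(1+\sigma)/2$.

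Multiplying (18) by $\sigma^\kappa$ gives $\xi(1+\rho)>\sigma^2+\rho$. Hence

$$\rho(\xi-1)>\sigma^2-\xi>\sigma(\sigma-1).$$

It follows that $\xi>1$ and $\rho>\sigma$. Since $\sigma-\xi>\xi-1$, we get $\rho(\sigma-\xi)>\sigma(\xi-1)$, that is, $\sigma(1+\rho-\xi)>\rho\xi$. By (17),

$$g=\sigma^\kappa\,\frac{1+\rho-\xi}{\rho\xi}>\sigma^{\kappa-1}.$$

Thus $\omega>\sigma$. Now (19) gives $\rho B(\tau)\ge(1+\rho)B(\sigma)\ge\sigma B(\sigma)$, and (20) concludes. □

**Proposition 1** ($\eta\le1/2$ ⇒ monotonicity)**.** *For $0\le\beta\le2$, $1\le m\le2$ and $\eta\le1/2$, rule (10) is monotone for all weights.*

*Proof:* The sums $\sum_fw_{fk}^m$ have degree $m\eta$. The normalized entries and the $\hat v_{fn}$ have degree $2\eta$. For $\beta\le1$, Theorem 1 therefore applies.

Let $s_{fk}$ be the total multiplier of $w_{fk}$, including renormalization. For $1\le\beta\le2$, both $A$ and $-B$ are convex. As in [3], Jensen's inequality in (4) bounds the change in the criterion by

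$$\sum_k\sum_f\big(p_{fk}A(s_{fk})-q_{fk}B(s_{fk})\big).\tag{22}$$

Let $\beta>1$. Columns with $\bar p_k=0$ contribute nothing. For any other column, divide $p_{fk}$ and $q_{fk}$ by $\bar p_k$. Then (10) gives (16), with

$$\kappa=1/\eta,\qquad \rho=\bar q_k/\bar p_k,\qquad c=\Big(\sum_f\nu_{fk}t_{fk}^m\Big)^{\kappa/m}.$$

By Lemma 3, each inner sum in (22) is nonpositive. □

**Proposition 2** ($\eta>1/2$ ⇒ no monotonicity)**.** *For $0\le\beta\le2$, $1\le m\le2$ and $\eta>1/2$, rule (10) can increase the criterion. Unless $\beta=m=1$, this happens with unit weights.*

*Proof:* We use identical *probe* rows, together with *anchor* rows whose data are fitted exactly. The cost of an anchor row cannot decrease.

In a given column, suppose that the probe rows carry total $\nu$-mass $\nu_0$, and that their values in (9) add up to $M(p,q)$. Suppose that one anchor entry carries the remaining mass, and that its values in (9) stay bounded. As $M\to\infty$,

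$$t_{\rm probe}^{1/\eta}\to\frac{q+\nu_0p}{p+\nu_0q},\qquad t_{\rm anchor}^{1/\eta}\to\frac pq.$$

If we then let $\nu_0\to0$, the norm of the updated column tends to $(p/q)^\eta$. The total multiplier of the probe entries thus tends to

$$(q/p)^{2\eta}.\tag{23}$$

In this regime normalization doubles the exponent. It remains to realize the regime.

*Case $\beta>1$.* Take one data column, rank $K$, and all $h_k=1$. There is one probe row, with all entries $\varepsilon^{1/m}$ and datum $xK\varepsilon^{1/m}$. For each $k$ there is an anchor row with entry $(1-\varepsilon)^{1/m}$ in column $k$ and zeros elsewhere.

Then $\nu_0=\varepsilon$, $(p,q)=(1,x)$ and $M=K^{\beta-1}\varepsilon^{\beta/m}$, which tends to infinity with $K$. All probe entries have the same multiplier $s$, and the probe cost changes by $KM(A(s)-xB(s))$.

Since $2\eta\beta>1+2\eta(\beta-1)$, we can fix $x$ so large that $A(x^{2\eta})>xB(x^{2\eta})$. By (23), the criterion increases for small $\varepsilon$ and large $K$. After cancelling $w_{fk}$ in the ratio in (10), the update is continuous at the zero entries. They can therefore be made positive without losing the increase.

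*Case $\beta\le1$.* Apply Theorem 2 to the template $a_0+a_1z$ with exponent $2\eta>1$. By Lemma 2, the ordinary unweighted NMF rule with exponent $2\eta$ is not monotone. That rule treats the rows of $\mathbf W$ independently. Hence there are a positive row $\mathbf w$, a matrix $\mathbf H$ and a data row $\mathbf v$ for which multiplying each $w_k$ by $(q_k/p_k)^{2\eta}$ strictly increases the cost. Here $p_k,q_k$ are the values (9) for this row, and we may delete components for which both vanish.

Take $L$ probe rows $\delta\mathbf w$, each with data $\delta\mathbf v$, where $L\delta^m=\varepsilon$. Add one anchor row with entries $(1-\varepsilon w_k^m)^{1/m}$. In column $k$ we have $\nu_0=\varepsilon w_k^m$, $(p,q)=(p_k,q_k)$ and

$$M=L\delta^\beta=\varepsilon\delta^{\beta-m}.$$

If $\beta<m$, then $M\to\infty$ as $L\to\infty$ with $\varepsilon$ fixed. The change in the probe cost is $M$ times the change for $(\mathbf w,\mathbf H,\mathbf v)$ under the same multipliers. By (23), it is positive for small $\varepsilon$ and large $L$.

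If $\beta=m=1$, take $L=1$ and let the weight of the probe row tend to infinity instead. □

For example, take $\beta=m=2$, $\eta=1$, $K=1000$, $\varepsilon=0.01$ and $x=2$ in the first construction. One step of the rule of [8] raises the Euclidean cost from $5000$ to about $9980$.

The two propositions, together with one remaining case, give the following theorem.

**Theorem 4** (normalized NMF monotonicity ⇔ $\eta\le1/2$)**.** *Let $0\le\beta\le2$ and $1\le m\le2$. Rule (10) is monotone for weighted normalized NMF if and only if $\eta\le1/2$. The same equivalence holds with unit weights, except when $\beta=m=1$. In that case the unweighted rule is also monotone for $\eta=1$.*

*Proof:* Only the last assertion remains. With unit weights and $\beta=m=1$, we have $p_{fk}=\bar p_kw_{fk}$ and $\nu_{fk}=w_{fk}$. For $\eta=1$ the updated entries are

$$w'_{fk}=\frac{q_{fk}+\bar p_kw_{fk}}{\bar p_k+\bar q_k},$$

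and each column already sums to one. The $A$-terms of (22) add up to zero, leaving $-\sum_{f,k}q_{fk}\log(w'_{fk}/w_{fk})$.

Each new column is a convex combination of the old column and $(q_{fk}/\bar q_k)_f$. The latter maximizes the concave function $\sum_fq_{fk}\log w_f$ on the simplex. Hence (22) is nonpositive. □

Thus the $\ell_1$-normalized KL rule with exponent $1$ is monotone without weights, but not with weights. Proposition 2 of [1] does not extend to arbitrary gradient decompositions.

## 4. Conclusion

For criteria of the form (8), separable or not, a monotone exponent for the chain-rule MU can be read from the formula by counting degrees. The count is exact for sign-consistent templates when $0\le\beta\le1$. For normalized NMF with $0\le\beta\le2$ and $1\le m\le2$, taking the square root of the published multiplier guarantees descent, and no larger exponent does so for all weights.

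For $\beta>1$ the degree condition is not necessary in general, as Theorem 4 shows, and the exact exponent of an arbitrary circuit remains to be found. We have also not treated convergence of the iterates, or operations such as matrix inversion that arise in multichannel models.

## References

[1] A. Ozerov, N. Q. K. Duong, and L. Chevallier, "On monotonicity of multiplicative update rules for weighted nonnegative tensor factorization," in *Proc. NOLTA*, 2014.

[2] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems 13*, 2001, pp. 556–562.

[3] C. Févotte and J. Idier, "Algorithms for nonnegative matrix factorization with the β-divergence," *Neural Computation*, vol. 23, no. 9, pp. 2421–2456, 2011.

[4] Z. Yang and E. Oja, "Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization," *IEEE Transactions on Neural Networks*, vol. 22, no. 12, pp. 1878–1891, 2011.

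[5] J. Hood and A. Schein, "Near-universal multiplicative updates for nonnegative einsum factorization," arXiv:2602.02759, 2026.

[6] V. Leplat, "Joint majorization-minimization for nonnegative CP and Tucker decompositions under β-divergences: Unfolding-free updates," arXiv:2602.14683, 2026.

[7] K. Lange and H. Zhou, "MM algorithms for geometric and signomial programming," *Mathematical Programming*, vol. 143, 2014, arXiv:1007.2371.

[8] J. Eggert and E. Körner, "Sparse coding and NMF," in *Proc. IEEE International Joint Conference on Neural Networks*, 2004.

[9] J. Le Roux, F. Weninger, and J. R. Hershey, "Sparse NMF – half-baked or well done?," Tech. Rep., Mitsubishi Electric Research Laboratories, 2015.

[10] A. Marmin, J. H. de Morais Goulart, and C. Févotte, "Majorization-minimization for sparse nonnegative matrix factorization with the β-divergence," *IEEE Transactions on Signal Processing*, vol. 71, 2023, arXiv:2207.06316.

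[11] V. Leplat, N. Gillis, and J. Idier, "Multiplicative updates for NMF with β-divergences under disjoint equality constraints," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, no. 2, pp. 730–752, 2021.

[12] J. R. Hershey, J. Le Roux, and F. Weninger, "Deep unfolding: Model-based inspiration of novel deep architectures," arXiv:1409.2574, 2014.
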